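# How Large Must One Attention Layer Be for In-Context Regression without the Shift?

Claude

*Autonomous unpublished manuscript*

## Abstract

Shifted causal attention (SCA) lets one transformer layer learn linear regression in context even though each label sits one token after its covariate. We ask how large an unshifted layer must be to do the same. We consider isotropic Gaussian regression with $H$ examples, dimension $d$ and noise variance $\sigma^2$. The layer accumulates its attention sums exactly in $b$ bits, and its embeddings, positional encodings and read-out are unrestricted.

Take $1\le\sigma^2\le d$ and $4d\le H\le d^{O(1)}$, and ignore logarithmic factors. For both Lagged and Interleaved tokens, the optimal normalized risk is $\sigma^2/\min(b,H)$ once $b$ exceeds $d^2$. For Interleaved tokens and $d\le b\ll d^2$, it is $d/\min(b,H)$. The risk therefore drops by a factor $d/\sigma^2$ at quadratic size. By comparison, a single SCA accumulator attains $d/H$.

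The subquadratic lower bound cannot come from two-party communication complexity. We obtain it by showing that small summaries of a Gaussian matrix, merged along a balanced tree, cannot locate a near-dependency among its rows. For Lagged tokens below quadratic size, a gap of $d/\sigma^2$ remains.

## 1. Introduction

A foundation model for forecasting with covariates receives a history $(\mathbf x_1,y_1),\dots,(\mathbf x_H,y_H)$ and a new covariate $\mathbf x_{H+1}$. It has to infer from this history how $y$ depends on $\mathbf x$. Linear regression is the basic test of this kind of in-context learning (ICL).

The paper *Transformer Designs for In-Context Learning in Foundation Models for Time Series Forecasting with Covariates* (Anonymous) identifies a conflict in how the history is tokenized. A loss at every position requires that $y_t$ be hidden from the token containing $\mathbf x_t$. One-layer ICL, however, relies on the products $y_t\mathbf x_t$. That paper resolves the conflict with SCA, which pairs the key at position $t$ with the value at position $t+1$. It asserts, without proof, that one unshifted layer on Lagged tokens is insufficient.

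Any such statement has to involve size. With positional encodings, a wide enough layer can copy the whole prompt to the last position and leave the regression to its read-out. The value of the shift is therefore measured by the best risk available to an unshifted layer of a given size.

We determine this trade-off, up to logarithmic factors, in the regimes stated in the abstract. There are two obstructions.

1. With Lagged or Interleaved tokens, $b$ bits are worth at most $O(b)$ noisy examples. A layer of size about $d^2+b$ can use that many examples as efficiently as least squares.
2. With Interleaved tokens and $\sigma\ge1$, a layer of subquadratic size cannot use those examples substantially better than one step of gradient descent does.

The second obstruction is our main result. It holds even if the read-out is given every label exactly.

## 2. Related Work

With covariate and label in the same token, one linear attention layer performs a gradient step (Von Oswald et al., 2023; Zhang et al., 2023). For the Interleaved format of Garg et al. (2022), Guo et al. (2024, Appendix D.3) argue heuristically that one layer is inadequate. Xing et al. (2024) prove failure for a specific one-layer softmax architecture. Without positional encodings, one layer on Interleaved tokens faces shuffled regression (Hsu et al., 2017; Gong et al., 2026). Positional encodings restore the correspondence, so those lower bounds do not apply here.

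Size lower bounds for one layer are usually proved by dividing the tokens between two communicating players (Peng et al., 2024). The closest example is the induction-head bound of Sanford et al. (2024). Our Theorem 3.1 belongs to this family. It adapts the van Trees method (Gill & Levit, 1995) and information-per-bit bounds of the kind in Hadar et al. (2019) and Barnes et al. (2020). Section 4 shows that no two-party division yields Theorem 3.3.

Quadratic memory thresholds are known for streaming linear prediction (Sharan et al., 2019; Dagan et al., 2019). Those results do not address the separation of covariates from labels. Our argument instead uses the fact that attention sums can be merged along a shallow tree, as in the aggregation model of Feldman et al. (2010).

Our proof borrows three further ideas. The entropy inequality follows Lieb's (1978) route from sharp Young to the entropy power inequality, in the dual form of Carlen & Cordero-Erausquin (2009). The selection of an index by the chain rule resembles the pinning lemma (Montanari, 2008). Spanning a subspace by sampled gradients comes from active subspaces (Constantine, 2015).

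## 3. One-Layer ICL with Unaligned Tokens

Let $d\ge3$ and $\sigma>0$. Draw $\mathbf w,\mathbf x_1,\dots,\mathbf x_{H+1}$ independently from $\mathcal N(0,I_d)$, and set $y_t=\langle\mathbf w,\mathbf x_t\rangle+\sigma\eta_t$ with independent standard Gaussian $\eta_t$. The normalized excess risk is
$$\mathcal R=\tfrac1d\,\mathbb E\big(\hat y-\langle\mathbf w,\mathbf x_{H+1}\rangle\big)^2,$$
so predicting zero has risk $1$. Write $\Lambda=\log(dH)$. The letters $c,C$ denote positive absolute constants.

We study the two tokenizations of Anonymous that allow a loss on every example.

1. **Interleaved.** The tokens are $\mathbf x_1,y_1,\dots,\mathbf x_H,y_H,\mathbf x_{H+1}$.
2. **Lagged.** The tokens are $(\mathbf x_t,y_{t-1})$ for $t\le H+1$, with $y_0=0$.

### 3.1. Layers of Bounded Size

A *layer of size $b\ge1$* is a predictor
$$\hat y=g\Big(z_{\rm last},\ \bigoplus_s\phi_s(z_s,z_{\rm last})\Big).\tag{1}$$
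Here $z_s$ ranges over the tokens before the last, and $\oplus$ is an associative, commutative operation on a set of at most $2^b$ states. The maps $\phi_s$ and $g$ are arbitrary measurable functions.

The main example is exact addition in $m$ fixed-point accumulators of $p$ bits each, giving $b=mp$. A softmax head needs one accumulator per value coordinate and one for its denominator. Since $\phi_s$ depends on the position $s$, the model includes arbitrary token embeddings and absolute or relative positional encodings. The size of the read-out $g$ is not counted.

**Theorem 3.1.** *For Lagged or Interleaved tokens, every layer of size $b$ has*
$$\mathcal R\ge\frac{c\,\sigma^2}{\sigma^2+\min(b,H)}.$$
*(Proof in Appendix A.1)*

**Proposition 3.2.** *Let $p=\lceil C\log(dH(\sigma+1/\sigma))\rceil$. For either tokenization, there are layers of size $b$, built from linear attention heads with position-dependent keys, such that:*

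1. *if $b\ge2p$, then $\mathcal R\le C(d+\sigma^2)\max(p/b,\,1/H)$;*
2. *if $b\ge Cpd^2$ and $H\ge4d$, then $\mathcal R\le C\sigma^2\max(p/b,\,1/H)$.*

*(Proof in Appendix A.2)*

### 3.2. Layers of Subquadratic Size

The two constructions differ by a factor of about $d/\sigma^2$. For Interleaved tokens, the quadratic size of the second one is necessary.

**Theorem 3.3.** *Suppose $d\ge C\Lambda^4$ and $b\le cd^2/\Lambda^5$. For Interleaved tokens, every layer of size $b$ has*
$$\mathcal R\ \ge\ c\,\min\Big(1,\frac{\sigma^2}{\Lambda^4}\Big)\cdot\frac{d}{d+\min(b,H)}.$$
*This holds even if the read-out also receives $y_1,\dots,y_H$ exactly. (Proof in Appendix A.4)*

For intuition, let $X$ have rows $\mathbf x_t^\top$, and let $q$ be the direction of the query. A linear predictor $\langle a,y\rangle$ is accurate only if $X^\top a\approx q$. It must therefore combine the rows of $X$ so that their components orthogonal to $q$ nearly cancel. Such combinations exist and have short descriptions, but a small layer cannot find them.

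To state this, fix a binary tree of depth $\lceil\log_2H\rceil$ with one leaf per row. A *$b$-bit tree summary* assigns each node a message with at most $2^b$ values. A leaf's message is a function of its row. Every other message is a function of the two messages below it.

**Theorem 3.4.** *Suppose $d\ge C\Lambda^4$, $b\le cd^2/\Lambda^5$ and $d/2\le n\le d$. Let $X\in\mathbb R^{H\times n}$ be standard Gaussian, and let $M$ be the root message of a $b$-bit tree summary. Let $A(M)\subseteq\mathbb R^H$ be a subspace of dimension at most $cd/\Lambda^3$. With probability at least $1-d^{-2}$,*
$$\|X^\top a\|^2\ge\tfrac n4\|a\|^2\qquad\text{for all }a\in A(M).$$
*(Proof in Appendix A.3)*

Appendix A.4 extends this obstruction from linear predictors to arbitrary read-outs.

## 4. Comparison of the Variants

Assume that $d$ is large, $1\le\sigma^2\le d$ and $4d\le H\le d^{O(1)}$. Up to powers of $\log d$, in both the risks and the size ranges, the optimal risks are as follows.

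| Tokens | $d\le b\ll d^2$ | $b\gg d^2$ |
|---|---|---|
| Interleaved | $d/\min(b,H)$ | $\sigma^2/\min(b,H)$ |
| Lagged | between $\sigma^2/\min(b,H)$ and $d/\min(b,H)$ | $\sigma^2/\min(b,H)$ |

These bounds answer three questions.

**1. Does one unshifted layer suffice?** At fixed size and positive noise, its risk stays bounded away from zero as $H$ grows. This is a precise form of the assertion in Anonymous. The noise matters: when $\sigma=0$, copying $d$ examples in exact arithmetic determines $\mathbf w$.

**2. What does the shift save?** Linear SCA computes $\sum_t\langle\mathbf x_{H+1},\mathbf x_t\rangle y_t$ with one accumulator, since the read-out can subtract the self-attention term. Its risk before rounding is $(d+1+\sigma^2)/H$. If $H\ge d\Lambda^5$, the size an Interleaved layer needs to come within a constant factor of this risk is
$$\widetilde\Theta\big(\min\{H,\ d^2+\sigma^2H/d\}\big).$$
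Indeed, Theorem 3.1 forces $b=\Omega(\sigma^2H/d)$, and Theorem 3.3 forces $b=\widetilde\Omega(\min\{H,d^2\})$. Proposition 3.2 gives the matching upper bound. The first requirement also applies to Lagged tokens.

**3. Could two-party communication prove Theorem 3.3?** Divide the Interleaved tokens between two players in any way, and give both the query. One player holds at least $H/2$ covariates. For $d+2\le n\le H/2$, this player announces the least-squares weights for the first $n$ of them, and the corresponding labels are also announced. These $2n$ numbers give risk $\sigma^2/(n-d-1)$. Two players thus attain the least-squares rate with nearly linear communication, far below size $d^2$.

## 5. Conclusion

In the Gaussian model and parameter range of Section 4, we have determined the size–risk trade-off of one Interleaved layer up to logarithmic factors. Below size $d^2$ the best rate is that of one gradient step, and above it the best rate is that of least squares. For Lagged tokens, our bounds match above size $d^2$, and at all sizes when $\sigma^2$ is of order $d$.

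Two cases remain open. Theorem 3.3 reuses one summary of the covariates with many label vectors, which is not possible when a token mixes $\mathbf x_t$ with $y_{t-1}$. Its bound also weakens as $\sigma\to0$, and we do not know whether this is necessary.

## References

Anonymous. Transformer designs for in-context learning in foundation models for time series forecasting with covariates. Manuscript.

Barnes, L. P., Han, Y., and Özgür, A. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

Beckner, W. Inequalities in Fourier analysis. *Annals of Mathematics*, 1975.

Carlen, E. A. and Cordero-Erausquin, D. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *GAFA*, 2009.

Constantine, P. G. *Active Subspaces*. SIAM, 2015.

Dagan, Y., Kur, G., and Shamir, O. Space lower bounds for linear prediction in the streaming model. In *COLT*, 2019.

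Feldman, J., Muthukrishnan, S., Sidiropoulos, A., Stein, C., and Svitkina, Z. On distributing symmetric streaming computations. *ACM Transactions on Algorithms*, 2010.

Garg, S., Tsipras, D., Liang, P., and Valiant, G. What can transformers learn in-context? A case study of simple function classes. In *NeurIPS*, 2022.

Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

Gong, S., Wu, Y., and Xu, J. The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186, 2026.

Guo, T., et al. How do transformers learn in-context beyond simple functions? A case study on learning with representations. In *ICLR*, 2024.

Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. Communication complexity of estimating correlations. In *STOC*, 2019.

Hsu, D., Shi, K., and Sun, X. Linear regression without correspondence. In *NeurIPS*, 2017.

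Lieb, E. H. Proof of an entropy conjecture of Wehrl. *Communications in Mathematical Physics*, 1978.

Montanari, A. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

Peng, B., Narayanan, S., and Papadimitriou, C. On limitations of the transformer architecture. In *COLM*, 2024.

Sanford, C., Hsu, D., and Telgarsky, M. One-layer transformers fail to solve the induction heads task. arXiv:2408.14332, 2024.

Sharan, V., Sidford, A., and Valiant, G. Memory-sample tradeoffs for linear regression with small error. In *STOC*, 2019.

Von Oswald, J., et al. Transformers learn in-context by gradient descent. In *ICML*, 2023.

Xing, Y., Lin, X., Xu, C., Suh, N., Song, Q., and Cheng, G. Theoretical understanding of in-context learning in shallow transformers with unstructured data. arXiv:2402.00743, 2024.

Zhang, R., Frei, S., and Bartlett, P. L. Trained transformers learn linear models in-context. arXiv:2306.09927, 2023.

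## A. Theoretical results

We begin with notation. Logarithms are natural, $h$ is differential entropy, $\mathrm{Ent}$ is discrete entropy, and $\gamma$ is the standard Gaussian law in the relevant dimension. Put
$$D(X\mid T)=\mathbb E\,\mathrm{KL}(\mathrm{Law}(X\mid T)\,\|\,\gamma)=\mathrm{KL}(X\|\gamma)+I(X;T).$$
Expected divergence from a reference law can only increase under further conditioning, provided the reference is determined by the original conditioning. We also use three standard facts.

**(F1)** For $X\in\mathbb R^k$, we have $\|\mathbb EX\|^2\le2\,\mathrm{KL}(X\|\gamma)$ and $\mathbb E\|X\|^2\le4\,\mathrm{KL}(X\|\gamma)+2k$.

**(F2)** A $\chi^2_k$ variable $T$ has $\mathbb Ee^{T/4}=2^{k/2}$. If at most $2^b$ variables each satisfy $\mathbb Ee^{T/4}\le2^{k/2}$, their maximum has mean at most $2k+3b$. It exceeds $2k+3b+4s$ with probability at most $e^{-s}$.

**(F3)** Let $w\sim\mathcal N(0,I_m)$ with $m\ge3$, let $e$ be a unit vector, and put $v=e-\langle e,w\rangle w/\|w\|^2$. Then $\langle v,w\rangle=0$, $\langle v,e\rangle=\|v\|^2$ and $\mathbb E\|v\|^2=1-1/m$. Moreover,
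$$\operatorname{div}v=-(m-1)\frac{\langle e,w\rangle}{\|w\|^2},\qquad\mathbb E(\operatorname{div}v)^2=\frac{(m-1)^2}{m(m-2)}\le\frac43.$$

In both lower bounds we fix the query and set
$$q=\mathbf x_{H+1}/\|\mathbf x_{H+1}\|,\qquad\theta=\langle q,\mathbf w\rangle,\qquad F=\hat y/\|\mathbf x_{H+1}\|.$$
Since $\mathbb E\|\mathbf x_{H+1}\|^2=d$, it suffices to bound $\mathbb E(F-\theta)^2$ from below for every fixed query. We may assume this quantity is finite.

### A.1. Proof of Theorem 3.1

Let $v$ be the field of (F3) with $e=q$. Put $\xi_t=\langle\mathbf x_t,v\rangle$ and $S=\sum_t\xi_t\eta_t$. At fixed $(X,y)$, the log-density has gradient $-\mathbf w+X^\top\eta/\sigma$ in $\mathbf w$. Integration by parts gives
$$1-1/d=\mathbb E\big[(F-\theta)(\operatorname{div}v+S/\sigma)\big].\tag{2}$$

Let $I$ be either parity class in $\{1,\dots,H-1\}$. Let $M_I$ be the combined contribution to (1) of the tokens containing $\mathbf x_t$ for $t\in I$. Neither these tokens nor the last token contains a label indexed by $I$.

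Let $O$ consist of $\mathbf w$, the examples outside $I$, and the components of $\mathbf x_t$ orthogonal to $v$ for $t\in I$. Then $M_I$ is a function of $(O,\xi_I)$. Because $v\perp\mathbf w$, every label is a function of $(O,\eta_I)$. Hence $F-\theta$ is a function of $(O,M_I,\eta_I)$.

Given $O$, the vectors $\xi_I/\|v\|$ and $\eta_I$ are independent standard Gaussians. Therefore
$$\mathbb E[\langle\xi_I,\eta_I\rangle\mid O,M_I,\eta_I]=\langle\mathbb E[\xi_I\mid O,M_I],\eta_I\rangle.$$
By (F1), its second moment is at most $2I(\xi_I;M_I\mid O)\le2b$. Also $\mathbb E(\xi_H\eta_H)^2\le1$ and $\mathbb ES^2\le H$. Applying Cauchy–Schwarz in (2), either to the three parts of $S$ or to $S$ itself, gives
$$\tfrac23\le\sqrt{\mathbb E(F-\theta)^2}\,\Big(2+\sigma^{-1}\min\{\sqrt H,\ 1+2\sqrt{2b}\}\Big).\qquad\square$$

### A.2. Proof of Proposition 3.2

Put $u_t=\langle\mathbf x_t,\mathbf x_{H+1}\rangle$. Each head below has as its score a position indicator, possibly multiplied by $u_t$. Its value is a constant or one coordinate of the token. We first work in exact arithmetic.

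For part 1, store $u_t$ and $y_t$ for $t\le n$ in $2n$ accumulators, and predict $n^{-1}\sum_tu_ty_t$. Gaussian fourth moments give
$$\mathbb E\Big[\Big\|\frac1n\sum_{t\le n}y_t\mathbf x_t-\mathbf w\Big\|^2\,\Big|\,\mathbf w\Big]=\frac{(d+1)\|\mathbf w\|^2+d\sigma^2}{n}.\tag{3}$$
The risk is therefore $(d+1+\sigma^2)/n$.

For part 2, store the first $2d$ examples in full. The read-out computes their posterior mean $\hat{\mathbf w}$, which is ridge regression with penalty $\sigma^2$. Its error is no larger than that of least squares, so $\mathbb E\|\hat{\mathbf w}-\mathbf w\|^2\le\sigma^2d/(d-1)$.

For the next $n\le H-2d$ examples, store each $u_t$, each $y_t$, and the single vector $\sum_tu_t\mathbf x_t$. These determine
$$\hat y=\langle\hat{\mathbf w},\mathbf x_{H+1}\rangle+\frac1n\sum_tu_t\big(y_t-\langle\mathbf x_t,\hat{\mathbf w}\rangle\big).$$
Applying (3) to $\mathbf w-\hat{\mathbf w}$ gives risk at most $3\sigma^2/n$, using $O(d^2+n)$ accumulators.

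To round, let $T=dH(\sigma+1/\sigma)$. Every contribution is a polynomial of degree at most three in standard Gaussians, with second moment $T^{O(1)}$. Clip each at a large fixed power of $T$. The probability of clipping then decays faster than every power of $T$. On the clipped range, both read-outs are bounded and Lipschitz with constants $T^{O(1)}$.

Rounding to $p=O(\log T)$ bits thus changes the prediction by at most $\sigma^2/H$ in mean square. Taking the largest admissible $n$ proves both parts. $\square$

### A.3. Proof of Theorem 3.4

We show that the entropy of a noisy combination $X^\top a$ falls only slightly at each level of the tree. This needs an entropy power inequality for dependent summands, and a bound on their dependence.

**Lemma A.1.** *Let $U,V\in\mathbb R^n$ have finite second moments and finite joint entropy. For $t\in(0,1)$ and $0<\varepsilon\le\frac12$,*
$$h(\sqrt t\,U+\sqrt{1-t}\,V)\ge t\,h(U)+(1-t)h(V)-\frac{I(U;V)}{\varepsilon}-\frac{\varepsilon n}2.$$

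*Proof.* Let $\alpha_1,\alpha_2,\alpha_3\in(0,1)$ sum to $2$. The sharp Young inequality (Beckner, 1975) states that, for probability densities $f_i$ on $\mathbb R^n$,
$$\iint f_1(x)^{\alpha_1}f_2(y)^{\alpha_2}f_3(x+y)^{\alpha_3}\,dx\,dy\le e^{n\Gamma/2},$$
where $\Gamma=\sum_i[(1-\alpha_i)\log(1-\alpha_i)-\alpha_i\log\alpha_i]$.

Use the densities of $U'=\sqrt t\,U$, $V'=\sqrt{1-t}\,V$ and $U'+V'$. Jensen's inequality gives
$$h(U',V')\le\alpha_1h(U')+\alpha_2h(V')+\alpha_3h(U'+V')+n\Gamma/2.$$
Choose $\alpha_1=1-t\varepsilon$, $\alpha_2=1-(1-t)\varepsilon$ and $\alpha_3=\varepsilon$. Using $-\alpha_i\log\alpha_i\le1-\alpha_i$ for $i=1,2$, and $\log(1-\varepsilon)\le-\varepsilon$, we get
$$\Gamma\le\varepsilon\,[t\log t+(1-t)\log(1-t)]+\varepsilon^2.$$
Substitute $h(U',V')=h(U')+h(V')-I(U;V)$ and divide by $\varepsilon$. The bracket cancels against the scaling of $U'$ and $V'$. $\square$

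**Lemma A.2.** *Let $X_1,X_2$ be random matrices with $n\le d$ columns and at most $H$ rows in total. Let $R$ be a random variable with $\kappa=D(X_1,X_2\mid R)<\infty$. Let $M_i$ be a function of $X_i$ with at most $2^b$ values, and let $a_i$ be a unit vector determined by $(M_1,M_2,R)$. Put $Z_i=X_i^\top a_i+g_i$, where $g_1,g_2$ are standard Gaussian and independent of each other and of everything else. Then, for an absolute constant $C_1\ge1$,*
$$I(Z_1;Z_2)\le C_1(\kappa+\beta),\qquad\beta=\sqrt{b\Lambda}+\Lambda.$$

**Remark:** The direct bound through the two messages is of order $\kappa+b$. Replacing $b$ by roughly $\sqrt b$ is what produces the threshold $d^2$.

*Proof.* Set $J=\lceil\sqrt{b/\Lambda}\rceil$.

*Step 1: a few directions account for one side.* Let $R_1=(X_2,R)$. The chain rule gives $D(X_1\mid R_1)\le\kappa$. Given $X_1$, draw independent copies $R^{(1)},\dots,R^{(J)}$ from the conditional law of $R_1$. Conditional independence gives
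$$D(X_1\mid M_1,R^{(1)},\dots,R^{(J)})\le\mathrm{KL}(X_1\|\gamma)+J\,I(X_1;R_1)+b\le J\kappa+b.\tag{4}$$

Apply Gram–Schmidt to the vectors $a_1(M_1,R^{(j)})$, obtaining $e_1,\dots,e_J$. Set $e_j=0$ when there is no new direction. Define
$$\mathcal F_j=\sigma\big(M_1,R^{(1)},\dots,R^{(j)},X_1^\top e_1,\dots,X_1^\top e_{j-1}\big).$$
Let $k_j$ be the expected divergence of $\mathrm{Law}(X_1^\top e_j\mid\mathcal F_j)$ from $\gamma$, counted as zero when $e_j=0$.

Given $M_1$ and all the copies, the nonzero $e_j$ are fixed and orthonormal. Data processing and the chain rule in (4), followed by dropping the conditioning on later copies, give $\sum_jk_j\le J\kappa+b$. Fix $j$ with $k_j\le\kappa+b/J$.

Now let the actual $R_1$ play the role of $R^{(j)}$, and keep only the first $j-1$ copies. The joint law is unchanged. Put
$$E_1=[e_1,\dots,e_{j-1}],\qquad B_1=X_1^\top E_1,\qquad\lambda_1=E_1^\top a_1,\qquad\mathcal F^{(1)}=\mathcal F_j.$$
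Then $Z_1=B_1\lambda_1+\sqrt{1-\|\lambda_1\|^2}\,X_1^\top e_j+g_1$. So the law of $Z_1$ given $\mathcal F^{(1)}$ has expected divergence at most $\kappa+b/J$ from
$$\mathcal N\big(B_1\lambda_1,\ (2-\|\lambda_1\|^2)I_n\big).\tag{5}$$

*Step 2: rounding.* Round $\lambda_1$ to a point $\hat\lambda_1$ of a $1/(Hd)$-net of the unit ball. Then $\mathrm{Ent}(\hat\lambda_1)\le CJ\Lambda$. Let $Q_1$ be (5) with $\hat\lambda_1$ in place of $\lambda_1$.

On the unit ball, the log-density of (5) at $z$ is Lipschitz in $\lambda_1$ with constant $C(n+\|z\|^2+\|X_1\|_F^2)$. By (F1), $\mathbb E\|X_1\|_F^2\le4\kappa+2Hn$. Rounding therefore adds at most $C(1+\kappa)$ to the divergence, and
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_1\mid\mathcal F^{(1)})\,\|\,Q_1\big)\le C(\kappa+\beta).\tag{6}$$

*Step 3: combining the sides.* Repeat the construction on side 2, with independent randomness for its copies. Write $\hat\lambda=(\hat\lambda_1,\hat\lambda_2)$.

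The side-2 copies are generated from $X_2$ alone, and $X_2$ is $\mathcal F^{(1)}$-measurable. Adding these copies and $g_2$ to $\mathcal F^{(1)}$ therefore leaves (6) unchanged. The enlarged conditioning determines $(B_1,B_2,\hat\lambda,Z_2)$. The same holds with the sides exchanged, so the chain rule gives
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Z_1,Z_2\mid B_1,B_2,\hat\lambda)\,\|\,Q_1\otimes Q_2\big)\le C(\kappa+\beta).$$

Each $Q_i$ depends only on $(B_i,\hat\lambda)$. Mutual information is at most the divergence from any product law. Hence
$$\begin{aligned}I(Z_1;Z_2)&\le\mathrm{Ent}(\hat\lambda)+I(Z_1,B_1;Z_2,B_2\mid\hat\lambda)\\&\le\mathrm{Ent}(\hat\lambda)+I(B_1;B_2\mid\hat\lambda)+C(\kappa+\beta)\\&\le2\,\mathrm{Ent}(\hat\lambda)+I(B_1;B_2)+C(\kappa+\beta).\end{aligned}$$
Finally, $B_i$ is a function of $X_i$ and private randomness, so $I(B_1;B_2)\le I(X_1;X_2)\le\kappa$. Since $J\Lambda\le\beta$, the lemma follows. $\square$

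*Proof of Theorem 3.4.* Let $L=\lceil\log_2H\rceil\le2\Lambda$ and $N=\lceil CH\Lambda^2\rceil$.

Define *grid vectors* recursively. At a leaf they are $\pm1$. At an internal node they have the form $(\sqrt t\,a_1,\sqrt{1-t}\,a_2)$, where $t\in\{1/N,\dots,(N-1)/N\}$ and $a_1,a_2$ are grid vectors of the children. Every unit vector in $\mathbb R^H$ is within $L\sqrt{2/N}\le1/(20\sqrt H)$ of a grid vector.

Put $h_0=\frac n2\log(4\pi e)$, the entropy of $\mathcal N(0,2I_n)$.

*Claim.* Consider a node of height at most $\ell$, with rows $X_\nu$ and message $M_\nu$. Let $(X_\nu,R)$ have any joint law with $\kappa=D(X_\nu\mid R)<\infty$. Let $a=a(M_\nu,R)$ be a grid vector, and put $Z=X_\nu^\top a+g$ with $g$ an independent standard Gaussian. For $0<\varepsilon\le\frac12$,
$$h(Z)\ge h_0-(\ell+1)\Big[\frac{\varepsilon n}2+\frac{C_1(\kappa+\ell\log N+\beta)}{\varepsilon}\Big].\tag{7}$$

At a leaf with row $x$, conditioning on the sign gives $h(Z)\ge h(x+g)-\log2$. Write $h(x+g)=h_0-ns/2$. The Gaussian maximum-entropy bound gives $\mathbb E\|x+g\|^2\ge2ne^{-s}$. Consequently,
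$$\kappa\ge\mathrm{KL}\big(x+g\,\|\,\mathcal N(0,2I_n)\big)\ge\tfrac n2(s-1+e^{-s})\ge\tfrac n2(\varepsilon s-\varepsilon^2).$$
Thus $ns/2\le\kappa/\varepsilon+\varepsilon n/2$, which proves (7) at a leaf.

At an internal node, realize $Z$ as $\sqrt t\,Z_1+\sqrt{1-t}\,Z_2$, with $Z_i$ as in Lemma A.2. Condition on $t$, and let $\kappa_t$ be the value of $D(X_\nu\mid R)$ under the conditional law. Then $\mathbb E\kappa_t\le\kappa+\log N$.

Under this conditional law, the induction hypothesis applies to $Z_1$ with side variable $(X_2,R)$, because $D(X_1\mid X_2,R)\le\kappa_t$. It applies symmetrically to $Z_2$. By Lemmas A.1 and A.2, combining them loses at most a further $\varepsilon n/2+C_1(\kappa_t+\beta)/\varepsilon$. Averaging over $t$ and using $h(Z)\ge h(Z\mid t)$ proves (7).

Now choose $\varepsilon=c_1/\Lambda$ and then $\kappa_0=c_2d/\Lambda^2$, with small absolute constants $c_1,c_2$. We have $L\log N=O(\Lambda^2)$. The hypotheses on $d$ and $b$ therefore ensure $L\log N+\beta\le\kappa_0$. At the root, (7) gives $h(Z)\ge h_0-n/10$ whenever $\kappa\le\kappa_0$.

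Let $a(M)$ be a grid vector. Suppose the event $\|X^\top a\|^2\le n/2$ had probability at least $e^{-\kappa_0}$. Conditioning on it would give a law with $\kappa\le\kappa_0$ and $\mathbb E\|Z\|^2\le3n/2$. Then
$$h(Z)\le h_0-\tfrac n2\log\tfrac43<h_0-n/10,$$
a contradiction. So the event has probability below $e^{-\kappa_0}$.

Let $K$ bound $\dim A(M)$. For each value of $M$, list $e^{CK\Lambda}$ grid vectors that approximate the unit sphere of $A(M)$ to within $1/(10\sqrt H)$. If $K\le cd/\Lambda^3$, a union bound shows that they all satisfy $\|X^\top a\|^2>n/2$, except with probability $e^{-\kappa_0/2}$. Also $\|X\|_F\le2\sqrt{Hn}$, except with probability $e^{-n/2}$.

Outside these events, every unit $a\in A(M)$ has
$$\|X^\top a\|\ge\sqrt{n/2}-\sqrt n/5\ge\sqrt n/2.$$
The two failure probabilities sum to at most $d^{-2}$. $\square$

### A.4. Proof of Theorem 3.3

With the query fixed, let $M$ be the combined contribution of the covariate tokens to (1). It is a $b$-bit tree summary of $X$, and $F$ is a function of $(M,y)$. We treat an arbitrary such function.

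Choose any $\delta>0$ with $\delta^2\ge4\,\mathbb E(F-\theta)^2$. We build a subspace from gradients of the predictor. Theorem 3.4 keeps this subspace away from $q$, whereas a small $\delta$ would force it close to $q$.

*Step 1: gradients.* Put $\psi(s)=\delta\tanh(s/\delta)$. Given $X$, define
$$G(w)=\mathbb E_\eta\,\psi\big(F(M,Xw+\sigma\eta)-\langle q,w\rangle\big).$$
Gaussian smoothing makes $G$ continuously differentiable, with
$$\nabla G(w)=X^\top a(w)-\pi(w)q,\qquad a(w)=\sigma^{-1}\mathbb E_\eta[\psi\,\eta],\qquad\pi(w)=\mathbb E_\eta\psi'.$$
Here $|G|\le\delta$, $\|a\|\le\delta/\sigma$ and $0\le\pi\le1$. Since $\psi'(s)\ge1-s^2/\delta^2$, we have $\mathbb E\pi\ge3/4$. The vector $a(w)$ is a function of $(M,w,Xw)$.

Let $K=\lfloor cd/\Lambda^3\rfloor\le d/10$, with $c$ small enough for Theorem 3.4. Draw standard Gaussian $w_1,\dots,w_K$ independently of each other and of $X$. Define
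$$A_j=\operatorname{span}\{a(w_i):i\le j\},\qquad W_j=\operatorname{span}\{w_i:i\le j\},$$
$$V_j=X^\top A_j+W_j,\qquad r_j=\operatorname{dist}(q,V_j)^2.$$
Thus $1=r_0\ge r_1\ge\dots\ge r_K$. Write $P_V$ and $P_V^\perp$ for the projections onto $V$ and its orthogonal complement.

*Step 2: the subspace stays away from $q$.* We claim that
$$\Pr(r_K<r_*)\le1/d,\qquad r_*=\frac{cd}{d+\min(b,H)}.\tag{8}$$
Condition on the $w_j$, and put $q'=P_{W_K}^\perp q$. We have $\|q'\|^2\ge1/2$ except with probability $e^{-cd}$.

Let $u=Xq'/\|q'\|$, and let $X'$ be the restriction of $X$ to $(W_K+\mathbb Rq)^\perp$. It has $n=d-K-1\ge d/2$ columns. The three objects $(Xw_j)_{j\le K}$, $u$ and $X'$ are independent.

Given the first two, $M$ is a tree summary of $X'$, and $A_K$ is a function of $M$. By Theorem 3.4, $\|X'^\top a\|^2\ge n\|a\|^2/4$ on $A_K$, except with probability $d^{-2}$.

Given only $(Xw_j)_{j\le K}$, the subspace $A_K$ is one of at most $2^b$ fixed subspaces. Apply (F2) both to the projections of $u$ onto these subspaces and to $u$ itself. Except with probability $2e^{-d}$,
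$$\|P_{A_K}u\|^2\le C(d+\min(b,H)).$$
On the remaining event, for all $a\in A_K$ and $\omega\in W_K$,
$$\|q-X^\top a-\omega\|^2\ge(\|q'\|-\langle u,a\rangle)^2+\frac n4\|a\|^2\ge\frac{\|q'\|^2}{1+4\|P_{A_K}u\|^2/n}.$$
This proves (8).

*Step 3: new directions have bounded total length.* Let $\hat a_j$ be the Gram–Schmidt vectors of $a(w_1),\dots,a(w_K)$, with zero when there is no new direction. Put $s_j=\|P_{W_j}^\perp X^\top\hat a_j\|$. We claim that
$$\mathbb E\sum_js_j^2\le2Kd+3b.\tag{9}$$

Fix the $w_j$, and replace $M$ by a constant $\mu$ in the definition of the $\hat a_j$. Given $Xw_1,\dots,Xw_j$, the nonzero vectors among $\hat a_1,\dots,\hat a_j$ are fixed and orthonormal. The restriction of $X$ to $W_j^\perp$ is still standard Gaussian.

Under this conditioning, $s_j^2$ is zero or $\chi^2_{d-j}$, independently of the vectors $P_{W_j}^\perp X^\top\hat a_i$ for $i<j$. Those vectors and the conditioning determine $s_1,\dots,s_{j-1}$. Hence $\mathbb E\exp(\frac14\sum_js_j^2)\le2^{Kd/2}$ for each $\mu$. Taking the maximum over $\mu$ by (F2) proves (9).

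*Step 4: an accurate predictor moves the subspace towards $q$.* Condition on $X,w_1,\dots,w_{j-1}$. If $r_{j-1}>0$, put
$$e=\frac{P_{V_{j-1}}^\perp q}{\sqrt{r_{j-1}}},\qquad\Pi=P^\perp_{V_{j-1}+\mathbb Rw_j},\qquad v_j=\Pi e,\qquad\Delta_j=1-\frac{r_j}{r_{j-1}}.$$
Otherwise put $v_j=0$ and $\Delta_j=0$.

When $r_{j-1}>0$, the map $w_j\mapsto v_j$ is the field of (F3) on $V_{j-1}^\perp$, a space of dimension at least $d/2$. Gaussian integration by parts gives
$$|\mathbb E\langle v_j,\nabla G(w_j)\rangle|=|\mathbb E[G(w_j)\operatorname{div}v_j]|\le2\delta.$$
Since $\langle v_j,q\rangle=\sqrt{r_{j-1}}\|v_j\|^2$, removing the conditioning yields
$$\mathbb E\big[\pi(w_j)\sqrt{r_{j-1}}\|v_j\|^2\big]\le2\delta+\mathbb E\langle v_j,X^\top a(w_j)\rangle.\tag{10}$$
By (8), (F3) and $\mathbb E\pi\ge3/4$, the left side is at least $\sqrt{r_*}\,(3/4-3/d)\ge\sqrt{r_*}/2$.

For the right side, let $\rho=\Pi X^\top a(w_j)$. This vector lies in $V_j$ and is orthogonal to $V_{j-1}$. Therefore $\langle q,\rho\rangle^2\le(r_{j-1}-r_j)\|\rho\|^2$.

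The projection $\Pi$ annihilates both $X^\top A_{j-1}$ and $W_j$, so $\|\rho\|\le(\delta/\sigma)s_j$. It follows that
$$\langle v_j,X^\top a(w_j)\rangle=\langle e,\rho\rangle\le\frac\delta\sigma\,s_j\sqrt{\Delta_j}.$$
Moreover, $\sum_j\Delta_j\le\min\{K,\log(1/r_K)\}$. By (8), its expectation is at most $1+\log(1/r_*)\le C\Lambda$.

Sum (10) over $j$, and use Cauchy–Schwarz with (9):
$$\tfrac12K\sqrt{r_*}\le2K\delta+\frac{C\delta}\sigma\sqrt{(Kd+b)\Lambda}.$$
We have $d/K=O(\Lambda^3)$ and $b/K^2=O(\Lambda)$. Hence $\sqrt{r_*}\le C\delta(1+\Lambda^2/\sigma)$. Letting $\delta^2$ decrease to $4\,\mathbb E(F-\theta)^2$ gives
$$\mathbb E(F-\theta)^2\ge c\,\min\Big(1,\frac{\sigma^2}{\Lambda^4}\Big)\frac d{d+\min(b,H)}.\qquad\square$$
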